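# Uniform Sparse Recovery Beyond the $\ell_1$ Threshold for Gaussian Matrices via a Block $\ell_1-\alpha\ell_2$ Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be an $m\times n$ Gaussian matrix with $m/n\to\delta\in(0,1)$, and let $s_1(A)$ be the largest sparsity at which $\ell_1$-minimization recovers every vector. We prove that for every $\delta$ there are a constant $\tau>0$ and a deterministic polynomial-time decoder that, with probability tending to one, recovers every vector with at most $s_1(A)+\tau n$ nonzero entries. Recovery is exact without noise and stable with noise. This answers a question of Khajehnejad, Xu, Avestimehr and Hassibi. For $\delta$ close to 1 the decoder reaches sparsity $0.258n$, while $s_1(A)\le0.24n$. The decoder groups the coordinates into blocks according to its current estimate, and uses a block $\ell_1-\alpha\ell_2$ function to locate its own error. Running time is counted in real arithmetic, and its constant factor is too large for practical use.

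**Keywords:** compressed sensing, strong threshold, block $\ell_1-\alpha\ell_2$ function, null space property, Gaussian matrix

## 1 Introduction

In compressed sensing, a vector $x\in\mathbb R^n$ with few nonzero entries must be found from $y=Ax$, where $A\in\mathbb R^{m\times n}$ and $m<n$. Finding the sparsest solution is NP-hard in general [2]. The usual substitute is the $\ell_1$-minimization model

$$\min\ \|z\|_1\qquad\text{s.t.}\qquad Az=y.$$

**Definition 1** *The number $s_1(A)$ is the largest $s$ such that every $s$-sparse vector $x$ is the unique solution of this model with $y=Ax$.*

Write $\overline S$ for the complement of a set $S$, and put

$$\Psi_s(h)=\max_{|S|\le s}\big(\|h_S\|_1-\|h_{\overline S}\|_1\big).$$

The null space property [2] says that $s\le s_1(A)$ if and only if $\Psi_s<0$ on $\ker A\setminus\{0\}$. For Gaussian $A$ with $m$ proportional to $n$, [3] shows that $s_1(A)$ is proportional to $n$. The proportion is called the *strong threshold*. By [4], it approaches $0.239\ldots$ as $m/n$ approaches 1.

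Nonconvex models were introduced to pass this limit. [5] obtains higher strong thresholds for global minimizers of $\|z\|_p^p$ with $p<1$, but gives no polynomial-time method that attains them. [6] studies the $\ell_1-\ell_2$ model. Shi, Xie and Wang [1] extend it to the block model

$$\min\ \|z\|_{2,1}-\alpha\|z\|_{2,q}\qquad\text{s.t.}\qquad Az=y,\tag{1}$$

where $0\le\alpha\le1$, $1<q\le2$, and $\|z\|_{2,q}$ is the $\ell_q$ norm of the Euclidean norms of the blocks. They prove exact and stable recovery under a block restricted isometry condition. [7] and [8] show that $\ell_1-\ell_2$ and related methods are at least as good as $\ell_1$-minimization for uniform recovery, but they prove no gain proportional to $n$.

More is known when the signal is independent of $A$. For this *weak threshold*, [9] proves that two-step reweighting beats $\ell_1$-minimization for suitable amplitude distributions, and [10] studies gains from message passing. The introduction of [9] states as open whether any polynomial-time algorithm has a higher strong threshold than $\ell_1$-minimization. The question concerns Gaussian matrices; for special algebraic matrices, Prony's method reaches sparsity $m/2$ [2]. We know of no earlier answer. The difficulty is that the signal may depend on $A$, and that an algorithm must beat $s_1(A)$ itself, not a lower bound for it.

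We answer the question by using the objective of (1) as a test instead of minimizing it. Our signals have no block structure, and the decoder chooses the blocks. For a partition $I=\{I_1,\dots,I_l\}$ of $[n]$, with empty blocks allowed, put

$$d_j=|I_j|,\qquad h[j]=h_{I_j},\qquad \|h\|_I=\sum_{j=1}^l\sqrt{d_j}\,\|h[j]\|_2 .$$

If all blocks have length $d$, then $\|h\|_I-\sqrt m\|h\|_2$ is a multiple of $\|h\|_{2,1}-\alpha\|h\|_{2,2}$ with $\alpha=\sqrt{m/d}$. For a fixed partition into boundedly many blocks, Gordon's inequality [11] makes this function essentially nonnegative on $\ker A$; see [12] for its use with fixed blocks. For a partition that depends on $A$, the function can be substantially negative. We show that every null vector where this happens correlates with one of boundedly many computable eigenvectors. The decoder can therefore reduce any error that is not of the following kind.

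**Definition 2** *A nonzero vector $h\in\ker A$ is $(s,\tau)$-hidden if there are a partition $I$, a vector $b$ that is constant on each block, and a set $S$ with $|S|\le s$, such that*

$$\|(h-b)_{\overline S}\|_1\le\tau\sqrt n\,\|h\|_2,\tag{H1}$$

$$\sum_j\Big|\sum_{i\in I_j}h_i\Big|\le\tau\sqrt n\,\|h\|_2,\tag{H2}$$

$$\|h\|_I-\sqrt m\,\|h\|_2\ge-\tau\sqrt n\,\|h\|_2.\tag{H3}$$

For Gaussian $A$ with $m/n\to\delta\in(0,1)$, we prove that the following hold with probability tending to one.

(i) For some $\tau=\tau(\delta)>0$, a polynomial-time decoder recovers all vectors of sparsity at most $s_1(A)+\tau n$, exactly and stably (Theorems 1 and 2).

(ii) If $\delta$ is close to 1, the decoder reaches sparsity $0.258n$ (Theorem 3).

In comparison, model (1) with blocks of length one never passes $s_1(A)+1$ (Corollary 1).

Several of our devices come from elsewhere. Trying all short sequences of steps that could decrease a squared error follows the weak regularity method [13], which [14] applies to decoding. Searching a small eigenspace is used in [15], and spectral methods with data-dependent weights are standard in phase retrieval [16]. Adding and deleting rows is the cavity method of spin glass theory. Lemma 3 uses transport rays, as in $L^1$ optimal transport [17].

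## 2 Main

Throughout, $A$ has independent $N(0,1)$ entries and $m/n\to\delta\in(0,1)$. We write w.h.p. for "with probability tending to one". The positive constants $c,C$ depend only on $\delta$ and may change from line to line. They do not depend on parameters such as $\lambda,R,\eta,t,\tau$, which stay fixed as $n\to\infty$.

Let $\sigma_s(x)$ be the sum of the $n-s$ smallest numbers $|x_i|$, and put $r=\lfloor0.3m\rfloor$. Let $G$ be an $n\times(n-m)$ standard Gaussian matrix. Its range has the same distribution as $\ker A$, so we take the two subspaces to be equal.

The Gaussian width of a compact set is $w(K)=\mathbb E\max_{v\in K}\langle g,v\rangle$, where $g$ is standard Gaussian. We use the following standard facts [11, 18, 19].

**(F1)** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$, and exceeds its mean by $u$ with probability at most $e^{-u^2/(2L^2)}$. For $k\le n$, the singular values of an $n\times k$ Gaussian matrix lie within $\sqrt k+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$.

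**(F2)** For every matrix $M$, $w(MK)\le\|M\|w(K)$. If $K$ lies in the unit ball and $B$ is Gaussian with $k$ rows, then $\mathbb E\max_{v\in K}\|Bv\|_2\le\sqrt k+w(K)$. For continuous $f$,

$$\mathbb E\min_{\|v\|_2=1}\big(\|Av\|_2+f(v)\big)\ge\sqrt m-1-\mathbb E\max_{\|v\|_2=1}\big(\langle g,v\rangle-f(v)\big).$$

**(F3)** If $K=-K$, $\phi$ is $L$-Lipschitz with $\phi(0)=0$, and $\varepsilon_i$ are independent random signs, then $\mathbb E\max_{h\in K}|\sum_i\varepsilon_i\phi(h_i)|\le3Lw(K)$.

**(F4)** Every subspace $V\subset\mathbb R^n$ satisfies $w(V\cap[-1,1]^n)\ge c\dim V$. This follows from Urysohn's inequality, because the section has volume at least $2^{\dim V}$ by Vaaler's theorem [20].

Both $\Psi_s$ and $\sigma_s$ are 1-Lipschitz for the $\ell_1$ norm. Moreover,

$$\Psi_{s+k}(h)\le\Psi_s(h)+\frac{2k}{s}\|h\|_1.\tag{2}$$

Let $s_0$ be an integer median of $s_1(A)$, and put

$$\Psi=\Psi_{s_0},\qquad\Phi=\max_{\|\beta\|_2=1}\Psi(G\beta).$$

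**Lemma 1** *(i) There is $c_0=c_0(\delta)\in(0,1)$ such that w.h.p. every $h=G\beta$ with $\|\beta\|_2=1$ satisfies*

$$\sigma_{2r}(h)\ge c_0n,\qquad c_0\sqrt n\le\|h\|_2\le3\sqrt n.\tag{3}$$

*In particular, at least $2r$ entries of $h$ have modulus at least $c_0$.*

*(ii) W.h.p. $cn\le s_1(A)\le0.24m$. Hence $cn\le s_0\le0.24m$ for large $n$.*

*(iii) $\mathbb E|\Phi|\le C\sqrt n$. For each $\tau>0$, w.h.p. $s_1(A)\le s_0+\tau n$.*

**Proof** (i) By (F1), w.h.p. $\|G\|\le3\sqrt n$. Fix a unit vector $\beta$ and a set $T$ of size $n-2r$. The volume formula for the $\ell_1$ ball gives

$$\mathbb P\big(\|(G\beta)_T\|_1\le2c_0n\big)\le(Cc_0)^{n-2r}.$$

Take a union bound over $T$ and over a $(c_0/3)$-net of the sphere with at most $(9/c_0)^{n-m}$ points. The result is at most $C^nc_0^{m-2r}$, which tends to zero for small $c_0$. Passing from the net to the sphere changes $\sigma_{2r}$ by at most $c_0n$. This proves the first inequality, and the remaining lower bounds follow from it.

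(ii) By (3), $\|h_S\|_1\le3\sqrt{|S|n}$ and $\|h\|_1\ge c_0n$. This gives the lower bound.

The null vector of the first $m+1$ columns of $A$ has the direction of a Gaussian vector. Asymptotically, the Gaussian entries of modulus above $\sqrt{2\ln2}$ carry half of the $\ell_1$ norm, and their proportion is $0.2390\ldots$. The law of large numbers gives the upper bound.

(iii) By the choice of $s_0$, we have $\Phi<0$ with probability at least $1/2$. Also $\max_\beta\Psi_{s_0+1}(G\beta)\ge0$ with probability at least $1/2$. So (2) gives $\Phi\ge-C$ with probability at least $1/2-o(1)$. Since $\Phi$ is a $\sqrt n$-Lipschitz function of $G$, (F1) yields $\mathbb E|\Phi|\le C\sqrt n$.

For the last claim we may assume that $k=\lfloor\tau n\rfloor\le r$. By (i), a vector $h$ attaining $\Phi$ satisfies $\Psi_{s_0+k}(h)\ge\Phi+2c_0k>0$ w.h.p. □

We now study the null vectors that nearly violate the null space property. Put

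$$K(\lambda)=\{\beta:\ \|\beta\|_2\le1,\ \Psi(G\beta)\ge-\lambda n\}.$$

Call $h=G\beta$ *$\lambda$-critical* if $\beta\in K(\lambda)$ and $\|\beta\|_2=1$.

**Lemma 2** *For each $\lambda>0$, w.h.p. $w(K(\lambda))\le C\sqrt{\lambda n}$.*

**Proof** The claim is trivial for $\lambda\ge1$. Otherwise let $k=\lceil\lambda n\rceil$, and form $G'$ by appending $k$ independent Gaussian rows to $G$. Write their sum as $\sqrt k\,g$. Placing the new rows in $S$ and using (2), we get

$$\Psi(G\beta)+\sqrt k\langle g,\beta\rangle\le\Psi_{s_0+k}(G'\beta)\le\Psi_{s_0}(G'\beta)+\frac{2k}{s_0}\|G'\beta\|_1.\tag{4}$$

All maxima in this proof are over the unit ball. By (F1), $\mathbb E\max\|G'\beta\|_1\le Cn$.

Take a maximizer of $\Psi_{s_0}(G'\beta)$ and then delete $k$ uniformly random rows of $G'$. The expected $\ell_1$ mass deleted from $G'\beta$ is at most $Ck$, and the remaining matrix is distributed as $G$. Therefore

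$$\mathbb E\max\Psi_{s_0}(G'\beta)\le\mathbb E|\Phi|+Ck.$$

By (4) and Lemma 1, the function

$$F(G)=\mathbb E_g\max\big(\Psi(G\beta)+\sqrt k\langle g,\beta\rangle\big)$$

has mean at most $Ck$ for large $n$. It is $\sqrt n$-Lipschitz, so w.h.p. $F(G)\le Ck$. Finally, $\sqrt k\,w(K(\lambda))\le F(G)+\lambda n$. □

The next lemma concerns a single row of $G$.

**Lemma 3** *Let $H_0,H_1$ be continuous even functions on the unit sphere, and put*

$$F_g(\beta)=\max\{H_0(\beta)-|\langle g,\beta\rangle|,\ H_1(\beta)+|\langle g,\beta\rangle|\}.$$

*Let $a>t>0$. Let $E$ be the set of $g$ for which some maximizer $\beta$ of $F_g$ satisfies*

$$F_g(\beta)=H_0(\beta)-|\langle g,\beta\rangle|,\qquad a\le|\langle g,\beta\rangle|\le a+t.$$

*Let $E'$ be the set of $g$ for which every maximizer satisfies $t\le|\langle g,\beta\rangle|\le2t$. Then the Gaussian measure of $E'$ is at least that of $E$.*

**Proof** For $g\in E$, choose such a maximizer $\beta_g$ in a Borel way, with $\langle g,\beta_g\rangle>0$. Put $Tg=g-(a-t)\beta_g$. Then

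$$F_{Tg}(\beta_g)\ge F_g(\beta_g)+(a-t),\qquad F_{Tg}(\beta)\le F_g(\beta)+(a-t)|\langle\beta,\beta_g\rangle|\quad\text{for all }\beta.$$

So $\pm\beta_g$ are the only maximizers of $F_{Tg}$, and $\langle Tg,\beta_g\rangle\in[t,2t]$. Hence $T(E)\subset E'$. The point $Tg$ also determines $\beta_g$, so $T$ is injective.

Let $g,g'\in E$ with $\|g-g'\|_2\le t$. Then $\langle g,\beta_{g'}\rangle>0$, and maximality gives

$$H_0(\beta_g)-\langle g,\beta_g\rangle\ge H_0(\beta_{g'})-\langle g,\beta_{g'}\rangle.$$

Adding the same inequality with $g$ and $g'$ exchanged gives $\langle g-g',\beta_g-\beta_{g'}\rangle\le0$. Thus $\|Tg-Tg'\|_2\ge\|g-g'\|_2$.

Split $E$ into countably many Borel pieces of diameter at most $t$. Their images are disjoint, and $T^{-1}$ is 1-Lipschitz on each image. So $T$ does not decrease the Lebesgue measure of any Borel subset of $E$. Since $\|Tg\|_2\le\|g\|_2$, it does not decrease the Gaussian density either. The claim follows. □

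**Lemma 4** *Let $R\ge1$, $0<\eta\le1$ and $0<t\le c_0/4$. There is $\lambda>0$ such that w.h.p. every $\lambda$-critical vector $h$ has the following properties.*

*(i) $\sum_{i:|h_i|>R}h_i^2\le Cn/R^2$.*

*(ii) At most $m+\eta n$ entries satisfy $|h_i|>\eta$.*

*(iii) At least $ctn$ entries satisfy $t/2\le|h_i|\le3t$.*

**Proof** It suffices to find one $\lambda$ for each part and take the smallest.

(i) Fix $u\in(0,1]$ and let $k=\lceil un\rceil$. For $|W|=k$, put

$$K_W=\{\beta:\ \|\beta\|_2\le1,\ \Psi((G\beta)_{\overline W})\ge-5\sqrt u\,n\}.$$

This set is independent of the rows indexed by $W$. By (F1), (F2) and a union bound, w.h.p. every $W$ satisfies

$$\max_{\beta\in K_W}\|(G\beta)_W\|_2\le w(K_W)+\sqrt k+2\sqrt{k\ln(en/k)}.$$

By (3), $\|(G\beta)_W\|_1\le4\sqrt u\,n$ on the unit ball. Hence $K(\sqrt u)\subset K_W\subset K(9\sqrt u)$. Lemma 2 now gives

$$\|h_W\|_2^2\le C_1\sqrt u\,n\tag{5}$$

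for all $\sqrt u$-critical $h$ and all $|W|=k$, where $C_1$ depends only on $\delta$.

If $R^2\le2C_1$, then (i) follows from (3). Otherwise take $\sqrt u=2C_1/R^2$. By (5), fewer than $k$ entries have modulus above $R$. Applying (5) to a set that contains them proves (i).

(ii) Suppose that $U=\{i:|h_i|>\eta\}$ has more than $m+\eta n$ elements, and let $S$ attain $\Psi(h)$. Let $V$ consist of the vectors $v\in\ker A$ that are supported on $U$ and satisfy

$$\sum_{i\in S}\operatorname{sgn}(h_i)v_i=\sum_{i\notin S}\operatorname{sgn}(h_i)v_i.$$

Then $\dim V\ge\eta n-1$. For $v\in V\cap[-\eta,\eta]^n$, the vectors $h+v$ and $h$ have the same signs, so $\Psi(h+v)\ge\Psi(h)$. By (3) and homogeneity, $h+v\in(4/c_0)GK(\lambda)$.

Comparing widths by (F2), (F4) and Lemma 2 gives $c\eta^2n\le C\sqrt\lambda\,n$. This is false for small $\lambda$.

(iii) Let $\phi:\mathbb R\to[0,1]$ be even and $(2/t)$-Lipschitz, equal to 1 for $t\le|u|\le2t$, and zero unless $t/2\le|u|\le3t$. Let $\xi_i$ be independent Bernoulli variables of mean $\delta/10$, independent of $G$. For a small $\mu>0$, put

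$$\Xi=\max_{\|\beta\|_2=1}\Big(\Psi(G\beta)-\mu\sum_i\xi_i\phi((G\beta)_i)\Big).$$

Let $\hat h=G\hat\beta$ be a measurably chosen maximizer, and let $\hat S$ index its $s_0$ entries of largest modulus. Since $\Psi(\hat h)\ge\Phi-\mu n$, w.h.p. $\hat h$ is $2\mu$-critical.

Condition on $\xi$, take $i$ with $\xi_i=0$, and condition on all rows of $G$ except row $i$. The objective then has the form in Lemma 3, with the two terms corresponding to $i\notin S$ and $i\in S$. So for every integer $j\ge2$, under this conditioning,

$$\mathbb P(t\le|\hat h_i|\le2t)\ge\mathbb P\big(i\notin\hat S,\ jt\le|\hat h_i|\le(j+1)t\big).\tag{6}$$

By Lemma 1, w.h.p. at least $r$ indices $i\notin\hat S$ satisfy $c_0\le|\hat h_i|\le3\sqrt{n/s_0}\le C$. Also, w.h.p. $\sum_i\xi_i\le r/2$. Sum (6) over $2\le j\le C/t$ and over the indices with $\xi_i=0$, and take expectations. This gives

$$\mathbb E\sum_i\phi(\hat h_i)\ge ctn.\tag{7}$$

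The set $K(2\mu)$ does not depend on $\xi$. By symmetrization, (F2), (F3) and Lemma 2, w.h.p. over $G$,

$$\mathbb E_\xi\max_{\beta\in K(2\mu)}\Big|\sum_i\Big(\xi_i-\frac\delta{10}\Big)\phi((G\beta)_i)\Big|\le\frac{C\sqrt\mu}{t}\,n.$$

These sums are bounded by $n$, so the exceptional events contribute $o(n)$ to their expectations. Choose $\mu$ small in terms of $t$. Then (7) implies $\mathbb E\sum_i\xi_i\phi(\hat h_i)\ge c_1tn$, where $c_1>0$ depends only on $\delta$. Consequently

$$\mathbb E\,\Xi\le\mathbb E\Phi-\mu c_1tn.$$

The variable $\Xi$ is $(1+2\mu/t)\sqrt n$-Lipschitz in $G$, and changes by at most $\mu$ when one $\xi_i$ changes. Its variance is therefore $O(n)$, and w.h.p. $\Xi\le-\mu c_1tn/2$.

Take $\lambda=\mu c_1t/4$. Every $\lambda$-critical $h$ then satisfies

$$\mu\sum_i\phi(h_i)\ge\Psi(h)-\Xi\ge\mu c_1tn/4.$$

This proves (iii). □

**Lemma 5** *For every sufficiently small $\tau>0$, the number $s=s_0+\lfloor2\tau n\rfloor$ is at most $r$ for large $n$, and w.h.p. there is no $(s,\tau)$-hidden vector.*

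**Proof** We choose $t$ small in terms of $\delta$, then $\eta<t/6$ small in terms of $t$, and then $\tau$ small in terms of both. The bound $s\le r$ follows from $s_0\le0.24m$. We work on the event that (3), Lemma 4 and $\Phi\le\tau n$ hold, where Lemma 4 is used with $R=\eta^{-1/3}$ and with $R=t^{-2/3}$.

Suppose that $h=G\beta$ is hidden, with $\|\beta\|_2=1$ and with $I,b,S$ as in Definition 2. By (3), $\tau\sqrt n\|h\|_2\le3\tau n$.

*Step 1: $h$ is critical.* For a union $Y$ of blocks, put

$$\Delta(Y)=\|h_{Y\cap S}\|_1-\|h_{Y\setminus S}\|_1.$$

By (H2), $\sum_{i\in Y}\operatorname{sgn}(b_i)h_i\le3\tau n$. Each term is at least $-|h_i|$, and also at least $|h_i|-2|h_i-b_i|$. Use the first bound on $S$ and the second off $S$. With (H1), this gives $\Delta(Y)\ge-9\tau n$.

On the other hand, (2) gives

$$\Delta([n])\le\Psi_s(h)\le\Psi(h)+C\tau n\le C\tau n.\tag{8}$$

So $h$ is $C\tau$-critical, and Lemma 4 applies to it when $\tau$ is small. Furthermore, $\Delta(Y)=\Delta([n])-\Delta(\overline Y)\le C\tau n$. Hence

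$$\|h_Y\|_1=2\|h_{Y\setminus S}\|_1+\Delta(Y)\le2\|b_Y\|_1+C\tau n.\tag{9}$$

*Step 2: three unions of blocks.* Put

$$Y_0=\{i:|b_i|\le2\eta\},\qquad Y_1=\{i:2\eta<|b_i|\le4t\},\qquad Y_2=\{i:|b_i|>4t\}.$$

Suppose that $k$ indices in $S$ have $|h_i|\le3t$. At least $r\ge k$ indices outside $S$ have $|h_i|\ge c_0$. Exchanging $k$ of these with the former indices shows that $\Psi_s(h)\ge\Delta([n])+kc_0/2$. By (8) and $\Delta([n])\ge-9\tau n$, we get $k\le C\tau n$.

By (H1), at most $3\tau n/\eta$ indices outside $S$ have $|h_i-b_i|>\eta$. So, with at most $C\tau n/\eta$ exceptions, $|h_i|\le\eta$ implies $i\in Y_0$, and $t/2\le|h_i|\le3t$ implies $i\in Y_1$. For small $\tau$, Lemma 4(ii) and (iii) give

$$|Y_1|+|Y_2|\le m+2\eta n,\qquad u:=|Y_1|/n\ge ct.$$

Since $\eta$ is small in terms of $t$, it follows that

$$\sqrt{|Y_2|}\le\sqrt{m-un/2}\le\sqrt m-u\sqrt n/4.\tag{10}$$

*Step 3: (H3) fails.* For small $\tau$, (9) gives $\|h_{Y_0}\|_1\le5\eta n$ and $\|h_{Y_1}\|_1\le9tun$. Lemma 4(i) gives

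$$\|h_Y\|_2^2\le R\|h_Y\|_1+Cn/R^2.$$

Use $R=\eta^{-1/3}$ for $Y_0$ and $R=t^{-2/3}$ for $Y_1$. Since $t\le Cu$, we obtain

$$\|h_{Y_0}\|_2^2\le C\eta^{2/3}n,\qquad\|h_{Y_1}\|_2^2\le Ct^{1/3}un.$$

By the Cauchy–Schwarz inequality, $\|h\|_I\le\sum_{j=0}^2\sqrt{|Y_j|}\,\|h_{Y_j}\|_2$. Together with (3) and (10), this yields

$$\|h\|_I-\sqrt m\|h\|_2\le\big(C\eta^{1/3}+Ct^{1/6}u-c_0u/4\big)n.$$

Our order of choices makes the right side at most $-c_0un/8$, which is less than $-3\tau n$. This contradicts (H3). □

We turn to the decoder. Given $0<\tau<\sqrt\delta$, define the constants

$$C_0=\frac3{c_0},\qquad M=\Big\lceil\frac{16C_0}\tau\Big\rceil,\qquad l=2M^2+2,\qquad N=\Big\lceil\frac{2(l+1)}\tau\Big\rceil,$$

$$k_0=\Big\lceil\frac{36N\ln l}{\tau^2}\Big\rceil,\qquad\kappa=\min\Big\{\frac\tau l,\sqrt{\frac\tau{4k_0}}\Big\},\qquad D=\Big\lceil\frac{64C_0^2}{\kappa^2}\Big\rceil.$$

For a partition $I$ into $l$ blocks and positive integers $a=(a_0,\dots,a_l)$ with sum $N$, put

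$$Q_{I,a}=\frac N{a_0}A^TA+\sum_{j=1}^l\frac{Nd_j}{a_j}\Pi_j,$$

where $\Pi_j$ is the coordinate projection onto $I_j$.

**Lemma 6** *W.h.p. the following holds for every partition $I$ into $l$ blocks. If $h\in\ker A$ violates (H3), then for some $a$, one of the $k_0$ lowest orthonormal eigenvectors $v$ of $Q_{I,a}$ satisfies $|\langle v,h\rangle|\ge\kappa\|h\|_2$.*

**Proof** Fix $I$ and $a$, and let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $Q=Q_{I,a}$. By the Cauchy–Schwarz inequality, $v^TQv\ge(\|Av\|_2+\|v\|_I)^2$. For a unit vector $v$,

$$\langle g,v\rangle-\|v\|_I\le\Big(\sum_j\big(\|g[j]\|_2-\sqrt{d_j}\big)_+^2\Big)^{1/2}.$$

The right side has mean at most $\sqrt l$ by (F1). So (F2) gives $\mathbb E\sqrt{\lambda_1}\ge\sqrt m-1-\sqrt l$.

The numbers $\sqrt{\lambda_i}$ are the singular values of the matrix obtained by stacking $\sqrt{N/a_0}\,A$ on a fixed diagonal matrix. The vector of singular values is 1-Lipschitz for the Frobenius norm. Hence $k_0^{-1}\sum_{i\le k_0}\sqrt{\lambda_i}$ is a $\sqrt{N/k_0}$-Lipschitz function of $A$. This average lies between $\sqrt{\lambda_1}$ and $\sqrt{\lambda_{k_0}}$.

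Put $\Lambda=(\sqrt m-\tau\sqrt n/2)^2$. For large $n$, (F1) gives

$$\mathbb P(\lambda_{k_0}<\Lambda)\le\exp\Big(-\frac{k_0\tau^2n}{18N}\Big)\le l^{-2n}.$$

There are at most $l^nN^l$ pairs $(I,a)$. So w.h.p. $\lambda_{k_0}\ge\Lambda$ for all of them.

Now let $h\in\ker A$ violate (H3). Then $\|h\|_I\le(1-\tau/2)\sqrt\Lambda\,\|h\|_2$. Choose

$$a_j=1+\Big\lfloor(N-l-1)\frac{\sqrt{d_j}\|h[j]\|_2}{\|h\|_I}\Big\rfloor\quad(1\le j\le l),\qquad a_0=N-\sum_{j\ge1}a_j\ge1.$$

Then

$$h^TQh\le\frac N{N-l-1}\|h\|_I^2\le(1-\tau/2)\Lambda\|h\|_2^2.$$

So the projection of $h$ onto the lowest $k_0$ eigenvectors has squared norm at least $(\tau/2)\|h\|_2^2$. One of these eigenvectors has the required correlation. □

**The decoder.** Let $P$ be the orthogonal projection onto $\ker A$. Start from the minimum-norm solution $A^+y$. One *round* transforms a solution $z^0$ of $Az=y$ as follows.

1. Put $\rho=\sigma_r(z^0)/n$. If $\rho=0$, return $z^0$.
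2. Build a tree of depth $D$ with root $z^0$. The points $j\rho/M$, for integers $|j|\le M^2$, cut $\mathbb R$ into $l$ intervals. At a node $z$, let $I$ group the indices $i$ according to the interval that contains $z_i$. The children of $z$ are the vectors
$$z\pm\tfrac14\kappa\rho\sqrt n\,Pv.$$
Here $v$ ranges over the vectors $\mathbf 1_{I_j}/\sqrt n$ and over the $k_0$ lowest eigenvectors of all matrices $Q_{I,a}$.
3. Let $z$ be a node with the smallest value of $\sigma_r$, and let $T$ index its $r$ entries of largest modulus. Let $z'$ minimize $\|z'_{\overline T}\|_2$ subject to $Az'=y$. Return whichever of $z,z'$ has the smaller value of $\sigma_r$.

The size of the tree does not depend on $n$. A round therefore needs a bounded number of sorts, least squares problems and symmetric eigendecompositions, for a total of $O(n^3)$ operations. Exact eigenvectors are not needed. The proof of Lemma 6 has a factor of two to spare, so it also applies to the eigenvectors of any symmetric matrix within operator distance 1 of $Q_{I,a}$.

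Suppose that (3) holds, $Az=Ax$ and $s\le r$. Since $\sigma_{2r}(z-x)\le\sigma_r(z)+\sigma_r(x)$, we have

$$\sqrt n\|z-x\|_2\le C_0\big(\sigma_r(z)+\sigma_s(x)\big),\qquad\sigma_r(z)\le\sqrt n\|z-x\|_2+\sigma_s(x).\tag{11}$$

**Lemma 7** *Assume (3) and the conclusion of Lemma 6. Let $s\le r$, and suppose that there is no $(s,\tau)$-hidden vector. For every $x\in\mathbb R^n$ and $y=Ax$, a round started at $z^0$ returns a solution $z^1$ with*

$$\sigma_r(z^1)\le\max\{\sigma_r(z^0)/2,\ 8\sigma_s(x)/\tau\}.$$

**Proof** A round never increases $\sigma_r$, so we may assume that $\sigma_s(x)<\tau\rho n/8$. By (11), $\|z^0-x\|_2\le2C_0\rho\sqrt n$. Consider a node $z$ whose error $h=z-x\in\ker A$ satisfies

$$\rho\sqrt n/4\le\|h\|_2\le2C_0\rho\sqrt n.\tag{12}$$

Let $I$ be the partition at this node, and let $S$ index the $s$ entries of $x$ of largest modulus. Let $b_i$ be the left endpoint of the interval containing $z_i$ if that interval is bounded, and let $b_i=0$ otherwise.

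In the first case, $|h_i-b_i|\le|x_i|+\rho/M$. In the second case $|z_i|\ge M\rho$, so either $|h_i|\le|x_i|$ or $|h_i|\ge M\rho/2$. Thus $|h_i-b_i|\le|x_i|+2h_i^2/(M\rho)$. Summing and using (12),

$$\|(h-b)_{\overline S}\|_1\le\sigma_s(x)+\frac{\rho n}M+\frac{2\|h\|_2^2}{M\rho}\le\Big(\frac\tau2+\frac{4+4C_0}M\Big)\sqrt n\|h\|_2.$$

So (H1) holds. Since $h$ is not hidden, (H2) or (H3) fails. In either case some vector $v$ of step 2 satisfies $|\langle v,h\rangle|\ge\kappa\|h\|_2$: for (H2) it is one of the $\mathbf 1_{I_j}/\sqrt n$, and for (H3) it is given by Lemma 6.

We have $\langle Pv,h\rangle=\langle v,h\rangle$ and $\|Pv\|_2\le1$. By (12), some child of $z$ therefore has squared error at most $\|h\|_2^2-\kappa^2\rho^2n/16$.

Following such children from the root, we reach within depth $D$ a node with error below $\rho\sqrt n/4$. By (11), this node has $\sigma_r\le\rho n/4+\sigma_s(x)\le\sigma_r(z^0)/2$. □

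**Theorem 1** *Let $A$ be Gaussian with $m/n\to\delta\in(0,1)$. There is $\tau=\tau(\delta)>0$ such that w.h.p. the following holds. For every $x$ with at most $s_1(A)+\tau n$ nonzero entries, the decoder applied to $y=Ax$ returns exactly $x$ after $O(n\ln n)$ rounds.*

**Proof** Take $\tau$ and $s=s_0+\lfloor2\tau n\rfloor$ from Lemma 5. By Lemmas 1, 5 and 6, w.h.p. the assumptions of Lemma 7 hold and $\lfloor s_1(A)+\tau n\rfloor\le s$. Then $\sigma_s(x)=0$, so every round reduces $\sigma_r$ by a factor of at least two.

Let $x_{(1)}\ge x_{(2)}\ge\cdots$ be the moduli of the entries of $x$. Initially, $\sigma_r(A^+y)\le\sqrt n\|x\|_2\le nx_{(1)}$.

Suppose that the current iterate has $\sigma_r\le nx_{(j)}$, where $x_{(j)}>0$. After $O(\ln n)$ further rounds, (11) shows that either the iterate equals $x$, or the node $z$ chosen in step 3 satisfies $\|z-x\|_2<x_{(j)}/2$.

In the latter case, the set $\{i:|z_i|>x_{(j)}/2\}$ contains the positions of the $j$ largest entries of $x$. It also lies in the support of $x$, so it has at most $r$ elements and is contained in $T$. Consequently

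$$\sigma_r(z')\le\sqrt n\|z'_{\overline T}\|_2\le\sqrt n\|x_{\overline T}\|_2\le nx_{(j+1)}.$$

After at most $s$ such stages we have $\sigma_r=0$. By (11), the iterate then equals $x$. □

**Theorem 2** *Under the assumptions of Theorem 1, let $s=\lfloor s_1(A)+\tau n\rfloor$. There is $C'=C'(\delta)$ such that w.h.p. the following holds for all $x\in\mathbb R^n$, all $e\in\mathbb R^m$ and all $j\ge0$. After $j$ rounds on $y=Ax+e$, the iterate $z^{(j)}$ satisfies*

$$\|z^{(j)}-x\|_2\le C'\,2^{-j}\|x\|_2+C'\,\frac{\sigma_s(x)+\|e\|_2}{\sqrt n}.$$

**Proof** Put $x'=x+A^+e$, so that $y=Ax'$. By (F1), w.h.p. $\|A^+\|\le C/\sqrt n$. Hence

$$\|x'-x\|_2\le C\|e\|_2/\sqrt n,\qquad\sigma_s(x')\le\sigma_s(x)+C\|e\|_2.$$

As in Theorem 1, Lemma 7 applies w.h.p. with this $s$. It gives

$$\sigma_r(z^{(j)})\le\max\{2^{-j}\sqrt n\|x'\|_2,\ 8\sigma_s(x')/\tau\}.$$

Now apply (11) to $z^{(j)}$ and $x'$. □

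When $\delta$ is close to 1, the gain can be made explicit.

**Theorem 3** *There is an absolute constant $\delta_0<1$ with the following property. If $A$ is Gaussian with $m/n\to\delta\in(\delta_0,1)$, then the decoder with parameter $\tau=1-\delta$ satisfies the conclusions of Theorems 1 and 2 with $s_1(A)+\tau n$ replaced by $0.258n$.*

**Proof** Let $s=\lfloor0.258n\rfloor$, which is at most $r$ for $\delta$ close to 1. By the two preceding proofs, it suffices to exclude $(s,\tau)$-hidden vectors. In this proof $C$ is an absolute constant.

Let $f(u)=\min\{u^2,1\}$. Its standard Gaussian mean is

$$\bar f=1-\frac2{\sqrt{2\pi e}}=0.51605\ldots$$

By (F1), symmetrization and (F3), w.h.p. all $h=G\beta$ with $\|\beta\|_2=1$ satisfy

$$\big|\|h\|_2^2-n\big|\le C\sqrt\tau\,n,\qquad\sum_if(h_i)\ge(\bar f-C\sqrt\tau)n.\tag{13}$$

Suppose that such an $h$ is hidden. By (H3) and (13),

$$\sum_j\big(\|h[j]\|_2-\sqrt{d_j}\big)^2=\|h\|_2^2-2\|h\|_I+n\le C\sqrt\tau\,n.$$

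The Cauchy–Schwarz inequality then gives $\sum_j\big|\|h[j]\|_2^2-d_j\big|\le C\tau^{1/4}n$.

Let $\theta_i$ be the point of $[-1,1]$ nearest to $b_i$. The vector $\theta$ is constant on blocks. Expanding the square on each block and using (H2),

$$\sum_i\frac{(1+\theta_ih_i)^2}{1+\theta_i^2}\le n+\sum_j\Big|\sum_{i\in I_j}h_i\Big|+\sum_j\big|\|h[j]\|_2^2-d_j\big|\le(1+C\tau^{1/4})n.$$

We have $\theta_i(b_i-\theta_i)\ge0$ and $\theta_i^2=f(b_i)$, and $f$ is 2-Lipschitz. So the tangent line at $h_i=\theta_i$ gives

$$\frac{(1+\theta_ih_i)^2}{1+\theta_i^2}\ge1+\theta_i^2+2\theta_i(h_i-\theta_i)\ge1+f(h_i)-4|h_i-b_i|.$$

Sum this over $i\notin S$ and use (H1). Since $1+f\le2$, we obtain

$$\sum_i\big(1+f(h_i)\big)\le(1+C\tau^{1/4})n+2s.$$

With (13), this says $\bar f\le0.516+C\tau^{1/4}$, which is false for small $\tau$. □

**Remark 1** By Lemma 1(ii), w.h.p. $s_1(A)\le0.24n$. So Theorem 3 improves on $\ell_1$-minimization by at least seven percent for $\delta$ close to 1. For general $\delta$ we have not computed $\tau$, and the value given by the proof is very small. The tree has constant size, but that constant is enormous. We do not claim that the decoder is practical or that its threshold is optimal.

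**Corollary 1** *Let $A$ be Gaussian with $m/n\to\delta\in(0,1)$. W.h.p. the sparsity up to which the decoder of Theorem 1 recovers all vectors exceeds that of model (1), with blocks of length one, by at least $\tau n-2$. This holds for all $0\le\alpha\le1$ and $1<q\le2$, even if (1) is solved to global optimality.*

**Proof** Suppose that (1) recovers all $s$-sparse vectors, where $s\ge1$. By Theorem 1 it suffices to show that $s\le s_1(A)+1$.

Take $0\ne h\in\ker A$ and $|T|\le s-1$. Choose $j\notin T$ with $|h_j|$ largest. Replacing $h$ by $-h$ if necessary, assume that $h_j\ge0$. Let $e_j$ be the $j$th coordinate vector. For every $u>0$, the vector $x=-h_T-ue_j$ is $s$-sparse, so its objective value is at most that of $x+h$.

As $u\to\infty$, we have $\|x+h\|_q-\|x\|_q\to-h_j$, because $q>1$. In the limit,

$$\|h_T\|_1+(2-\alpha)h_j\le\|h_{\overline T}\|_1.$$

If $h_j=0$, this forces $h=0$. So $h_j>0$, and $\|h_T\|_1<\|h_{\overline T}\|_1$. This is the null space property of order $s-1$. □

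## 3 Conclusion

For Gaussian matrices and every fixed ratio $\delta\in(0,1)$, a polynomial-time decoder recovers all sparse vectors up to a strictly higher threshold than $\ell_1$-minimization, and it is stable under noise. Minimizing $\ell_1-\alpha\ell_q$ with $\alpha\le1$ gains at most one nonzero entry in uniform recovery. Using the block $\ell_1-\alpha\ell_2$ function as a test on adaptively chosen blocks gains a number proportional to $n$. We have not determined the largest possible gain, or whether a practical algorithm can achieve one.

## References

[1] H. Shi, S. Xie, J. Wang. Block sparse vector recovery for compressive sensing via $\ell_1-\alpha\ell_q$-minimization model. Preprint.

[2] S. Foucart, H. Rauhut. A Mathematical Introduction to Compressive Sensing. Birkhäuser, 2013.

[3] D. Donoho. High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension. Discrete & Computational Geometry, 2006, 35:617-652.

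[4] C. Dwork, F. McSherry, K. Talwar. The price of privacy and the limits of LP decoding. Proceedings of STOC, 2007.

[5] M. Wang, W. Xu, A. Tang. On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$. IEEE Transactions on Information Theory, 2011, 57(11):7255-7278.

[6] P. Yin, Y. Lou, Q. He, J. Xin. Minimization of $\ell_{1-2}$ for compressed sensing. SIAM Journal on Scientific Computing, 2015, 37(1):A536-A563.

[7] H. Tran, C. Webster. A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations. arXiv:1710.07348.

[8] P. Yin, J. Xin. Iterative $\ell_1$ minimization for non-convex compressed sensing. Journal of Computational Mathematics, 2017, 35(4). arXiv:1604.07924.

[9] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, B. Hassibi. Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm. arXiv:1111.1396.

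[10] D. Donoho, I. Johnstone, A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. arXiv:1111.1041.

[11] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Lecture Notes in Mathematics, 1988, 1317:84-106.

[12] M. Stojnic. Block-length dependent thresholds in block-sparse compressed sensing. arXiv:0907.3679.

[13] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999, 19:175-220.

[14] F. G. Jeronimo, S. Srivastava, M. Tulsiani. Near-linear time decoding of Ta-Shma's codes via splittable regularity. Proceedings of STOC, 2021.

[15] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. Proceedings of FOCS, 2010.

[16] M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. Foundations of Computational Mathematics, 2019, 19:703-773.

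[17] L. C. Evans, W. Gangbo. Differential equations methods for the Monge–Kantorovich mass transfer problem. Memoirs of the American Mathematical Society, 1999, 137(653).

[18] M. Ledoux, M. Talagrand. Probability in Banach Spaces. Springer, 1991.

[19] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

[20] J. D. Vaaler. A geometric inequality with applications to linear forms. Pacific Journal of Mathematics, 1979, 83:543-553.
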